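# Least curved tangent subspaces of the Grassmannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every $d$-dimensional tangent subspace of $\operatorname{Gr}(k,\mathbb{R}^{k+l})$, $2\le k\le l$, has scalar curvature at least $\frac{d}{16}[(d/k-1)_+ + (d/l-1)_+]$ in the metric of the involution model. By taking orthogonal complements, one may assume $d\le kl/2$. The bound is attained for $d\le l$ and, if $k\ge 15$, for all $d\ge 2l$, which gives Chen's delta invariant in closed form in these ranges. For $k\ge15$ and $l\ge 10^4$, we show that the bound is not attained in a window of dimensions just above $l$, and we find the width of this window up to a factor $1+O(1/k)$ and an additive constant. For $k=l\ge10^4$ the width is $\sqrt{k}+O(1)$, and we decide attainment for all but at most one $d\le k^2/2$.

## 1. Introduction

The rank of a compact symmetric space tells us how large a flat tangent subspace can be. It does not tell us how curved a larger subspace must be. We study this question for the Grassmannian in the involution model of Lai, Lim, and Ye [11],
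$$\operatorname{Gr}(k,n)=\{Q\in\mathbb{S}^n : Q^2=I,\ \operatorname{tr}Q=2k-n\},$$
where the space $\mathbb{S}^n$ of symmetric matrices has the trace inner product. We write $l=n-k$ and assume $2\le k\le l$.

The scalar curvature of a tangent subspace $\mathbb{V}$ with orthonormal basis $X_1,\dots,X_d$ is the sum of sectional curvatures $\mathsf{Sca}(\mathbb{V})=\sum_{a<b}\kappa(X_a,X_b)$. Write $\mathsf{Sca}$ for its value on the whole tangent space. Chen's delta invariants [5, 6], called upper delta invariants in [11], are
$$\overline{\delta}(d_1,\dots,d_r)=\mathsf{Sca}-\min\sum_{j=1}^r\mathsf{Sca}(\mathbb{V}_j),$$
where the minimum is over mutually orthogonal tangent subspaces with $\dim\mathbb{V}_j=d_j\ge2$.

In [11, Theorem 5.5] this minimum is shown to vanish when $d_1=\dots=d_r=2$ and $r\le2\lfloor k/2\rfloor\lfloor l/2\rfloor$. We want to know how far beyond planes a simple formula can hold. Set
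$$\mu(d)=\min_{\dim\mathbb{V}=d}\mathsf{Sca}(\mathbb{V}),\qquad \varphi(d)=\frac{d}{16}\Bigl[\Bigl(\frac dk-1\Bigr)_+ +\Bigl(\frac dl-1\Bigr)_+\Bigr],$$
where $x_+=\max\{x,0\}$, so that $\overline\delta(d)=\mathsf{Sca}-\mu(d)$. Table 1 lists the main values that we obtain.

**Table 1.** Delta invariants of $\operatorname{Gr}(k,n)$, with $\mathsf{Sca}=kl(n-2)/16$.

| RANGE | EXPRESSION | RESULT |
|---|---|---|
| $k\le d\le l$ | $\overline\delta(d)=\mathsf{Sca}-\dfrac{d(d-k)}{16k}$ | Proposition 4.1 |
| $k\ge15$, $2l\le d\le kl-2l$ | $\overline\delta(d)=\mathsf{Sca}-\dfrac{d(nd-2kl)}{16kl}$ | Theorem 4.4 |
| all $d_j\le k$, or all $d_j$ divisible by $l$ | $\overline\delta(d_1,\dots,d_r)=\mathsf{Sca}-\sum_j\varphi(d_j)$ | Theorem 6.4 |
| any $d_1,\dots,d_r$ | the same, with error at most $rn/64$ | Theorem 6.4 |

### What's new

Our main result is Theorem 6.1. For large $k$, it shows that the formula $\mu=\varphi$ holds up to $d=l$, then fails, and then holds again.

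**Theorem** (Least curved tangent subspaces). *Let $2\le d\le kl/2$. Then $\mu(d)\ge\varphi(d)$. For $d>l$, write $k'=\min\{k,d-k\}$ and $l'=\min\{l,d-l\}$.*

- (a) *Equality holds if $d\le l$, or if $l$ divides $d$, or if $k',l'\ge15$ and $k'l'\ge d+2\max\{k',l'\}$.*
- (b) *The inequality is strict if $d>l$ and $(k+5)(d-l)<d$.*
- (c) *The inequality is strict if $d>l\ge10^4$ and $(d-k)(d-l)<d$.*

The sufficient and necessary conditions meet near $k'l'=d$. In $\operatorname{Gr}(k,2k)$ with $k\ge10^4$, for instance, the formula fails for $k<d\le k+\sqrt k$ and holds for $k+\sqrt k+2\le d\le k^2/2$.

That $\mu(d)=0$ exactly when $d\le k$ is classical, since $k$ is the rank. Chen has treated symmetric spaces of rank one [8, Section 6]. Apart from these results and [11], we know of no calculation of delta invariants of Grassmannians.

Our constructions use standard tools: harmonic frames and Naimark complements [16], spectral tetris [3], and equitable edge colorings [17]. For subspaces with an orthonormal basis of rank-one matrices, the lower bound reduces to the frame potential inequality [1].

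The hardest step is Theorem 5.4, which shows that a subspace attaining the bound must have such a basis when $l<d\le\min\{2k,100l/99\}$. Its closest precursors concern $d=l$. They are Cartan's diagonalization of flat bilinear forms (see [12]) and the separability of low-rank quantum states with positive partial transpose [10]. Such states of rank $l+1$ are studied in [9], and examples that are projectors appear in [13, 14]. Our proof borrows the strategy of gap theorems for Yang–Mills fields [2], in which a Bianchi identity and a Bochner-type estimate force a small curvature to vanish.

## 2. Notations and conventions

All matrices are real unless stated otherwise. We use $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and its norm $\|\cdot\|$. For an indexed family $T$ of matrices, $\|T\|^2$ is the sum of squared norms over all ordered tuples of indices. We write $\preceq$ for the semidefinite order and $e_i$ for standard basis vectors.

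For a $k\times k$ block matrix $M=(M_{ij})$ with square blocks, the partial transpose and partial traces are
$$M^\Gamma=(M_{ji})_{i,j},\qquad \operatorname{tr}_1M=\sum_iM_{ii},\qquad \operatorname{tr}_2M=(\operatorname{tr}M_{ij})_{i,j}.$$
The map $\Gamma$ is an isometric involution, and both partial traces preserve $\preceq$.

At $Q=V\operatorname{diag}(I_k,-I_l)V^\top$, with $V$ orthogonal, we identify $\mathbb{R}^{k\times l}$ with the tangent space by the isometry
$$X\mapsto \widehat X=\frac{1}{\sqrt2}V\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}V^\top .$$
By [11, Corollary 5.3], an orthonormal pair has sectional curvature
$$\kappa(X,Y)=\tfrac14\|[\widehat X,\widehat Y]\|^2=\tfrac1{16}\bigl(\|XY^\top-YX^\top\|^2+\|X^\top Y-Y^\top X\|^2\bigr).\tag{1}$$
We also identify $uv^\top$ with $u\otimes v$. The orthogonal projector $P$ onto a subspace $\mathbb{V}\subseteq\mathbb{R}^{k\times l}$ is then a $k\times k$ block matrix with $l\times l$ blocks.

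Following Chen, we count each pair once in $\mathsf{Sca}$. The value $kl(n-2)/8$ in [11] is the trace of the Ricci tensor, which counts each pair twice. The choice shifts all delta invariants by the same constant and does not affect $\mu$.

## 3. Scalar curvature of a tangent subspace

We begin by expressing $\mathsf{Sca}(\mathbb{V})$ in terms of $P$.

**Proposition 3.1** (Scalar curvature). *If $\dim\mathbb{V}=d$, then*
$$16\,\mathsf{Sca}(\mathbb{V})=\|\operatorname{tr}_1P\|^2+\|\operatorname{tr}_2P\|^2-2d+\|P-P^\Gamma\|^2.\tag{2}$$

*Proof.* Let $X_1,\dots,X_d$ be an orthonormal basis of $\mathbb{V}$. The $(p,q)$ entry of $P_{ij}$ is $\sum_a(X_a)_{ip}(X_a)_{jq}$. Hence
$$\operatorname{tr}_1P=\sum_aX_a^\top X_a,\qquad \operatorname{tr}_2P=\sum_aX_aX_a^\top,\qquad \langle P,P^\Gamma\rangle=\sum_{a,b}\operatorname{tr}(X_aX_b^\top X_aX_b^\top).$$
Since $\|P\|^2=\|P^\Gamma\|^2=d$, we have $\langle P,P^\Gamma\rangle=d-\frac12\|P-P^\Gamma\|^2$. Expanding the squares gives
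$$\begin{aligned}\tfrac12\sum_{a,b}\|X_aX_b^\top-X_bX_a^\top\|^2&=\|\operatorname{tr}_1P\|^2-d+\tfrac12\|P-P^\Gamma\|^2,\\ \tfrac12\sum_{a,b}\|X_a^\top X_b-X_b^\top X_a\|^2&=\|\operatorname{tr}_2P\|^2-d+\tfrac12\|P-P^\Gamma\|^2.\end{aligned}\tag{3}$$
Add these and use (1). ∎

We call a $d$-dimensional subspace of $\mathbb{R}^{k\times l}$ *balanced* if
$$P^\Gamma=P,\qquad \operatorname{tr}_1P=\frac dl I_l,\qquad \operatorname{tr}_2P=\frac dk I_k .$$
This definition and (3) apply to all positive integers $k,l$. Orthogonal sums and orthogonal complements of balanced subspaces are balanced. By (3), a nonzero balanced subspace has $d\ge\max\{k,l\}$.

**Corollary 3.2** (Lower bound). *If $\dim\mathbb{V}=d$, then $\mathsf{Sca}(\mathbb{V})\ge\varphi(d)$. For $d\ge l$, equality holds if and only if $\mathbb{V}$ is balanced. Moreover,*
$$\mu(kl-d)=\mu(d)+\tfrac1{16}(n-2)(kl-2d).$$

*Proof.* Both partial traces of $P$ have trace $d$. So $\|\operatorname{tr}_1P\|^2\ge d^2/l$ and $\|\operatorname{tr}_2P\|^2\ge d^2/k$, with equality exactly for scalar matrices. Both lines of (3) are also nonnegative. This proves the first two claims. For the last, replace $P$ by $I-P$ in (2). ∎

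## 4. Dimensions in which the bound is attained

For $d\le k$, the span of $e_1e_1^\top,\dots,e_de_d^\top$ is flat, so $\mu(d)=\varphi(d)=0$. Real harmonic frames handle the next range.

**Proposition 4.1** (Low dimensions). *We have $\mu(d)=\varphi(d)$ for $k\le d\le l$. Also, $\mathbb{R}^{k\times l}$ is an orthogonal sum of $k$ balanced subspaces of dimension $l$.*

*Proof.* Let $m$ run from $-\frac{k-1}2$ to $\frac{k-1}2$ in steps of one. The vectors $f_m=k^{-1/2}(\exp(2\pi\mathrm{i}mx/k))_{x=1}^k$ form an orthonormal basis of $\mathbb{C}^k$, and $\overline{f_m}=f_{-m}$. Hence
$$R=\sum_m\exp(2\pi\mathrm{i}m/d)f_mf_m^*$$
is real orthogonal. Since $d\ge k$, no two distinct values of $m$ differ by a multiple of $d$. Thus for each $j$,
$$\sum_{a=1}^dR^ae_je_j^\top R^{-a}=d\sum_m|f_m^*e_j|^2f_mf_m^*=\frac dkI .$$

Let $\mathbb{V}_j$ be spanned by the orthonormal matrices $(R^ae_j)e_a^\top$, $a=1,\dots,d$. Its projector satisfies $P^\Gamma=P$ and $\operatorname{tr}_2P=(d/k)I$, and $\operatorname{tr}_1P$ is a projector of rank $d$. By (2), $\mathsf{Sca}(\mathbb{V}_j)=\varphi(d)$. The spaces $\mathbb{V}_1,\dots,\mathbb{V}_k$ are mutually orthogonal, and they are balanced when $d=l$. ∎

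We call a subspace *split* if it has an orthonormal basis of rank-one matrices. By a *tight frame* we mean unit vectors $u_1,\dots,u_d\in\mathbb{R}^k$ with $\sum_au_au_a^\top=(d/k)I$.

A split subspace has projector $\sum_au_au_a^\top\otimes v_av_a^\top$ for some unit vectors $u_a,v_a$. So a split balanced subspace amounts to tight frames $(u_a)$ in $\mathbb{R}^k$ and $(v_a)$ in $\mathbb{R}^l$ with
$$\langle u_a,u_b\rangle\langle v_a,v_b\rangle=0\quad\text{for all } a\ne b.\tag{4}$$
In the next two lemmas, $k$ and $l$ are arbitrary positive integers.

**Lemma 4.2** (Naimark complement). *Suppose $\mathbb{R}^{k\times l}$ has a split balanced subspace of dimension $d$. If $d>k$, so does $\mathbb{R}^{(d-k)\times l}$. If $d>l$, so does $\mathbb{R}^{k\times(d-l)}$.*

*Proof.* The Gram matrix $G$ of $(u_a)$ is $d/k$ times a projector of rank $k$. Therefore $(dI-kG)/(d-k)$ has unit diagonal and is $d/(d-k)$ times a projector of rank $d-k$. It is thus the Gram matrix of a tight frame in $\mathbb{R}^{d-k}$. It has the same zero entries as $G$, so (4) persists. The second claim is symmetric. ∎

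The following frames are the spectral tetris frames of [3]; see also [4]. We recall the construction because we need their supports.

**Lemma 4.3** (Banded tight frames). *If $d\ge2k$, there is a tight frame $u_1,\dots,u_d\in\mathbb{R}^k$ in which $u_a$ and $u_b$ have disjoint supports whenever $|a-b|\ge\lceil d/k\rceil+2$.*

*Proof.* For $i=0,\dots,k$, let $m_i=\lfloor id/k\rfloor$ and $x_i=id/k-m_i$. Start with $u_a=e_i$ for $m_{i-1}<a\le m_i$. For $i=1,\dots,k-1$, the vectors $u_{m_i+1}$ and $u_{m_i+2}$ both equal $e_{i+1}$. Replace them by
$$\sqrt{x_i/2}\;e_i\pm\sqrt{1-x_i/2}\;e_{i+1}.$$
Now $\sum_au_au_a^\top$ is diagonal, with $i$th entry $m_i-m_{i-1}+x_i-x_{i-1}=d/k$. The $i$th coordinate of $u_a$ vanishes unless $m_{i-1}<a\le m_i+2$, a range of at most $\lceil d/k\rceil+2$ indices. ∎

We obtain (4) by shuffling one such frame against another.

**Theorem 4.4** (Middle dimensions). *If $15\le k\le l$ and $2l\le d\le kl-2l$, then $\mathbb{R}^{k\times l}$ has a split balanced subspace of dimension $d$. In particular, $\mu(d)=\varphi(d)$.*

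*Proof.* It suffices to treat $2l\le d\le kl/2$ and to arrange that the orthogonal complement is split too. Set $p=\lceil d/k\rceil+2$ and $q=\lceil d/l\rceil+2$. Then
$$\frac{pq}{d}\le\frac{d}{kl}+\frac3k+\frac3l+\frac9d .$$
The right side is convex in $d$. It is at most $5/6$ at $d=2l$ and at most $0.98$ at $d=kl/2$. Hence $pq\le d$.

List $1,\dots,d$ by residue classes modulo $p$, taking the classes in the order $p,p-1,\dots,1$ and each class in increasing order. Let $\pi(a)$ be the position of $a$ in this list. Every class has at least $q$ members.

We claim that $0<\pi(b)-\pi(a)<q$ implies $|a-b|\ge p$. This is clear if $a$ and $b$ lie in the same class. Otherwise they lie in consecutive classes, say $a=c+ip$ and $b=c-1+jp$ with $2\le c\le p$. If the class of $a$ has $h\ge q$ members, then $h-i+j=\pi(b)-\pi(a)<q$. So $i>j$ and $a-b>p$.

Take frames $(u_a)$ in $\mathbb{R}^k$ and $(v_a)$ in $\mathbb{R}^l$ from Lemma 4.3. By the claim, the rectangles $\operatorname{supp}u_a\times\operatorname{supp}v_{\pi(a)}$ are pairwise disjoint. The matrices $u_av_{\pi(a)}^\top$ are therefore orthonormal, and they span a split balanced subspace.

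Each of them extends to an orthonormal basis of rank-one matrices on its own rectangle. The added matrices, together with $e_ie_j^\top$ for the cells outside all rectangles, show that the orthogonal complement is split. ∎

## 5. Why the bound is not always attained

Throughout this section, $\mathbb{V}$ is a balanced subspace of dimension $d>l$ with orthonormal basis $X_1,\dots,X_d$. Set
$$\alpha=d/k,\qquad \beta=d/l=1+\varepsilon .$$
Indices $i,j,m$ run from $1$ to $k$. Let $A_i\in\mathbb{R}^{d\times l}$ be the matrix whose $a$th row is the $i$th row of $X_a$. Then $P_{ij}=A_i^\top A_j$, so orthonormality and balance say that
$$\sum_iA_iA_i^\top=I,\qquad A_i^\top A_j=A_j^\top A_i,\qquad \sum_iA_i^\top A_i=\beta I,\qquad \langle A_i,A_j\rangle=\alpha\delta_{ij}.\tag{5}$$
Stack $A_1,\dots,A_k$ into $A\in\mathbb{R}^{kd\times l}$, and define the symmetric matrices
$$K=(AA^\top)^\Gamma,\qquad \Omega=AA^\top-K .$$
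Their blocks are $K_{ij}=A_jA_i^\top$ and $\Omega_{ij}=A_iA_j^\top-A_jA_i^\top$.

We need two elementary estimates. For a family $T=(T_{ijm})$ of matrices, write $\mathfrak{S}T_{ijm}=T_{ijm}+T_{jmi}+T_{mij}$ and
$$\chi(T)=\tfrac13\sum_{i,j,m}\|\mathfrak{S}T_{ijm}\|^2,\qquad \sigma(T)=\sum_{i,j,m}\langle T_{ijm},T_{imj}\rangle .$$

**Lemma 5.1** (Three-index estimates).

- (a) *If $T_{jim}=-T_{ijm}$, then $\chi(T)=\|T\|^2-2\sigma(T)$ and $0\le\chi(T)\le3\|T\|^2$.*
- (b) *Suppose the Gram matrices of two families $(U_i)$ and $(W_i)$ satisfy $(\langle U_i,U_j\rangle)\preceq\gamma I$ and $(\langle W_i,W_j\rangle)\preceq\gamma'I$. For any families $(B_{ij})$ and $(C_{ij})$ of compatible sizes,*
$$\Bigl|\sum_{i,j,m}\langle U_mB_{ij},W_jC_{im}\rangle\Bigr|\le\sqrt{\gamma\gamma'}\,\|B\|\,\|C\| .$$

*Proof.* For (a), expand the square, and use $T_{mij}=-T_{imj}$ and $|\sigma(T)|\le\|T\|^2$.

For (b), the Cauchy–Schwarz inequality lets us fix $i$ and one column index. Call the corresponding columns $x_j$ and $y_m$. Then
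$$\sum_{j,m}\langle U_mx_j,W_jy_m\rangle=\sum_{a,p,q}\Bigl(\sum_m(y_m)_q(U_m)_{ap}\Bigr)\Bigl(\sum_j(x_j)_p(W_j)_{aq}\Bigr).$$
The squares of the first factors sum to $\sum_q\|\sum_m(y_m)_qU_m\|^2\le\gamma\|y\|^2$. Those of the second sum to at most $\gamma'\|x\|^2$. Apply Cauchy–Schwarz again. ∎

**Proposition 5.2** (Spectrum of $\Omega$). *We have $KA=A$, $\Omega A=\varepsilon A$, and*
$$\operatorname{tr}_1\Omega^2=2\varepsilon I,\qquad \operatorname{tr}_2\Omega^2=2\alpha\varepsilon I,\qquad (\Omega^2)^\Gamma=\Omega^2+(1-\varepsilon)\Omega.\tag{6}$$
*Every eigenvalue $\omega$ of $\Omega$ satisfies*
$$-1\le\omega\le\varepsilon\qquad\text{and}\qquad g(\omega):=\omega^2+(1-\varepsilon)\omega+2\varepsilon\ge0 .$$

*Proof.* By (5), $(KA)_i=\sum_jA_jA_i^\top A_j=\sum_jA_jA_j^\top A_i=A_i$. Since $A^\top A=\beta I$, we get $\Omega A=\varepsilon A$ and
$$\Omega^2=K^2-(1-\varepsilon)AA^\top .$$
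The block $(K^2)_{ij}=\sum_mA_mA_i^\top A_jA_m^\top$ is unchanged when $i$ and $j$ are swapped. By (5), the partial traces of $K^2$ are $\beta I$ and $\alpha\beta I$, and those of $AA^\top$ are $I$ and $\alpha I$. This proves (6).

Given $y_1,\dots,y_k\in\mathbb{R}^d$, stacked as $y$, take $T_{ijm}=\Omega_{ij}y_m$. Since $\Omega_{ij}^\top=\Omega_{ji}$, we have $\|T\|^2=2\varepsilon\|y\|^2$ and $\sigma(T)=y^\top(\Omega^2)^\Gamma y$. Lemma 5.1(a) gives $-\|T\|^2\le\sigma(T)\le\frac12\|T\|^2$, that is,
$$-2\varepsilon I\preceq\Omega^2+(1-\varepsilon)\Omega\preceq\varepsilon I .$$
The left inequality says $g(\omega)\ge0$, and the right says $(\omega+1)(\omega-\varepsilon)\le0$. ∎

This already keeps $d/l$ away from $1$.

**Theorem 5.3** (Dimension gap). *A balanced subspace of dimension $d>l$ satisfies $(k+5)(d-l)\ge d$.*

*Proof.* Since $\Omega^\Gamma=-\Omega$, we have $\langle(\Omega^2)^\Gamma,\Omega\rangle=-\operatorname{tr}\Omega^3$. By (6),
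$$\operatorname{tr}\Omega^3=-\tfrac12(1-\varepsilon)\operatorname{tr}\Omega^2,\qquad \operatorname{tr}\Omega^2>0 .$$
So the least eigenvalue $\omega_0$ of $\Omega$ is at most $-(1-\varepsilon)/2$.

The diagonal blocks of $\Omega$ vanish. The principal submatrix on blocks $i\ne j$ has largest eigenvalue equal to the spectral norm of $\Omega_{ij}$, and so this norm is at most $\varepsilon$. Hence
$$|y^\top\Omega y|\le\varepsilon\sum_{i\ne j}\|y_i\|\|y_j\|\le(k-1)\varepsilon\|y\|^2 .$$
We conclude that $-(k-1)\varepsilon\le\omega_0\le-(1-\varepsilon)/2$, and in particular $\varepsilon\ge1/(2k-1)$.

As $g$ decreases on this interval, we also have $g(-(k-1)\varepsilon)\ge0$. This simplifies to $\varepsilon\ge(k-3)/(k(k-1))$. Using the first bound for $k\le5$ and the second for $k\ge6$, we obtain $\varepsilon\ge1/(k+4)$, which is the claim. ∎

When $k$ is close to $l$, Theorem 5.3 says little. In that case we use the gap in the spectrum of $\Omega$ to determine the structure of $\mathbb{V}$.

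**Theorem 5.4** (Splitting). *A balanced subspace of dimension $d$ with $l<d\le\min\{2k,\,100l/99\}$ is split.*

*Proof.* We have $\alpha\le2$ and $0<\varepsilon\le1/99$. We will extend each $A_i$ to a matrix $Z_i$ for which both $Z_i^\top Z_j$ and $Z_iZ_j^\top$ are symmetric in $i,j$.

*Step 1: The extension.* Since $g(-1+4\varepsilon)=g(-3\varepsilon)=\varepsilon(12\varepsilon-1)<0$, the spectrum of $\Omega$ lies in
$$[-1,-1+4\varepsilon]\cup[-3\varepsilon,\varepsilon].$$
Let the columns of $Y$ be an orthogonal eigenbasis for the first interval, each of length $\sqrt\beta$. Then
$$Y^\top Y=\beta I,\qquad A^\top Y=0,\qquad KY=-\Omega Y=Y(I-D),$$
where $D$ is diagonal and $0\preceq D\preceq4\varepsilon I$. Cut $Y$ into blocks $Y_1,\dots,Y_k$ with $d$ rows each. Put $Z=[A\ \ Y]$ and $Z_i=[A_i\ \ Y_i]$, so that $Z^\top Z=\beta I$.

The column space of $Z$ is $K$-invariant, and $K\preceq I$ on it. On its orthogonal complement, $K=-\Omega\preceq3\varepsilon I$. Thus
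$$K\preceq ZZ^\top+3\varepsilon I.\tag{7}$$
Also $YY^\top\preceq\beta(1-4\varepsilon)^{-2}\Omega^2\preceq1.1\,\Omega^2$. Set $t=0.0225=0.15^2$, so that $2.2\varepsilon\le t$. Taking partial traces and using (6) gives
$$\sum_iY_iY_i^\top\preceq tI,\qquad (\langle Y_i,Y_j\rangle)\preceq2tI.\tag{8}$$

Define
$$\Theta_{ij}=Z_iZ_j^\top-Z_jZ_i^\top,\qquad \Phi_{ij}=Z_i^\top Z_j-Z_j^\top Z_i=\begin{bmatrix}0&E_{ij}\\-E_{ij}^\top&F_{ij}\end{bmatrix},$$
where $E_{ij}=A_i^\top Y_j-A_j^\top Y_i$ and $F_{ij}=Y_i^\top Y_j-Y_j^\top Y_i$. The block matrix $\Theta$ is symmetric. Write $\eta=\|E\|^2+\|F\|^2$. We will bound $\eta$ and $\|\Theta\|^2$ in terms of each other.

Both $\mathfrak{S}(\Theta_{ij}Z_m)$ and $\mathfrak{S}(Z_m\Phi_{ij})$ equal the alternating sum of $Z_iZ_j^\top Z_m$ over permutations of the three indices. Comparing block columns yields the Bianchi identities
$$\mathfrak{S}(\Theta_{ij}A_m)=-\mathfrak{S}(Y_mE_{ij}^\top),\qquad \mathfrak{S}(\Theta_{ij}Y_m)=\mathfrak{S}(A_mE_{ij}+Y_mF_{ij}).\tag{9}$$

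*Step 2: Contractions of $\Phi$.* By (5),
$$\sum_jA_jE_{ij}=(KY)_i-Y_i=-Y_iD,\qquad \|E\|^2=2\operatorname{tr}\bigl(Y^\top(I-K)Y\bigr)=2\beta\operatorname{tr}D .$$
Therefore
$$\sum_i\Bigl\|\sum_jA_jE_{ij}\Bigr\|^2=\beta\operatorname{tr}D^2\le2\varepsilon\|E\|^2\le t\|E\|^2.\tag{10}$$
Let
$$L_i=\sum_jZ_j\Phi_{ij}=\Bigl[\,-\sum_jY_jE_{ij}^\top\quad\ \sum_jA_jE_{ij}+\sum_jY_jF_{ij}\Bigr].$$
By (8), the matrix $[Y_1\ \cdots\ Y_k]$ has spectral norm at most $\sqrt t$. Together with (10), this gives
$$\|L\|^2\le t\|E\|^2+2t\|E\|^2+2t\|F\|^2\le3t\eta.\tag{11}$$

*Step 3: Bounding $\eta$.* Take $T_{ijm}=A_mE_{ij}+Y_mF_{ij}$. Since $Z^\top Z=\beta I$, we have $\|T\|^2=\beta\eta$.

Expand $\sigma(T)$ into four sums. As $A_m^\top A_j=A_j^\top A_m$, the sum $\sum\langle A_mE_{ij},A_jE_{im}\rangle$ equals the left side of (10). To the other three we apply Lemma 5.1(b), with Gram bounds $2$ for $(A_i)$ and $2t$ for $(Y_i)$. Thus
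$$\sigma(T)\le t\|E\|^2+4\sqrt t\,\|E\|\|F\|+2t\|F\|^2\le(2t+2\sqrt t)\eta=0.345\,\eta .$$
By Lemma 5.1(a), $\chi(T)\ge0.31\,\eta$. On the other hand, the second identity in (9), Lemma 5.1(a), and (8) give
$$\chi(T)\le3\sum_{i,j,m}\|\Theta_{ij}Y_m\|^2\le3t\|\Theta\|^2 .$$
Hence
$$\eta\le0.22\,\|\Theta\|^2.\tag{12}$$

*Step 4: Bounding $\Theta$.* Now take $T_{ijm}=\Theta_{ij}A_m$. Then $\|T\|^2=\|\Theta\|^2$ and $\sigma(T)=\operatorname{tr}(\Theta K\Theta)$. By the first identity in (9),
$$\chi(T)\le3\sum_{i,j,m}\|Y_mE_{ij}^\top\|^2=3\beta\|E\|^2 .$$
Lemma 5.1(a) and (7) therefore give
$$\|\Theta\|^2\le3\beta\eta+6\varepsilon\|\Theta\|^2+2\|\Theta Z\|^2.\tag{13}$$

To bound the last term, set $S=\beta I-\sum_jZ_jZ_j^\top=\varepsilon I-\sum_jY_jY_j^\top\preceq\varepsilon I$. Then
$$(\Theta Z)_i=\beta Z_i-\sum_jZ_j(\Phi_{ij}+Z_j^\top Z_i)=SZ_i-L_i .$$
Since $\Theta_{ji}=-\Theta_{ij}$,
$$\sum_i\langle(\Theta Z)_i,SZ_i\rangle=\sum_{i,j}\langle\Theta_{ij},SZ_iZ_j^\top\rangle=\tfrac12\sum_{i,j}\langle\Theta_{ij},S\Theta_{ij}\rangle\le\tfrac{\varepsilon}{2}\|\Theta\|^2 .$$
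So $\|\Theta Z\|^2\le\frac\varepsilon2\|\Theta\|^2+\|\Theta Z\|\|L\|$, which implies $\|\Theta Z\|^2\le\varepsilon\|\Theta\|^2+\|L\|^2$. Substituting this in (13), and using (11) and (12), we get
$$\|\Theta\|^2\le8\varepsilon\|\Theta\|^2+(3\beta+6t)\eta\le(0.09+3.2\times0.22)\|\Theta\|^2\le0.8\,\|\Theta\|^2 .$$
Hence $\Theta=0$, and $\Phi=0$ by (12).

*Step 5: Diagonalization.* The product $Z_iZ_j^\top Z_mZ_p^\top$ is now invariant under all permutations of its four indices. So the symmetric matrices $M_{ij}=Z_iZ_j^\top$ commute, and $M_{ij}^2=M_{ii}M_{jj}$.

Choose an orthonormal basis of $\mathbb{R}^d$ consisting of common eigenvectors. Each of its members $c$ satisfies
$$\langle Z_i^\top c,Z_j^\top c\rangle^2=\|Z_i^\top c\|^2\|Z_j^\top c\|^2 .$$
Thus the vectors $Z_i^\top c$ lie on one line through the origin, and so do their truncations $A_i^\top c$. The latter are the rows of $\sum_ac_aX_a$, which therefore has rank one. These $d$ matrices form an orthonormal basis of $\mathbb{V}$. ∎

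## 6. Delta invariants of the Grassmannian

We can now combine the constructions with the obstructions. Lemma 4.2 is used in both directions.

**Theorem 6.1** (Least curved tangent subspaces). *Let $2\le d\le kl/2$. Then $\mu(d)\ge\varphi(d)$. For $d>l$, write $k'=\min\{k,d-k\}$ and $l'=\min\{l,d-l\}$.*

- (a) *Equality holds if $d\le l$, or if $l$ divides $d$, or if $k',l'\ge15$ and $k'l'\ge d+2\max\{k',l'\}$.*
- (b) *The inequality is strict if $d>l$ and $(k+5)(d-l)<d$.*
- (c) *The inequality is strict if $d>l\ge10^4$ and $(d-k)(d-l)<d$.*

*Proof.* The minimum defining $\mu(d)$ is attained by compactness. By Corollary 3.2, the inequality holds, and for $d\ge l$ it is an equality exactly when a balanced subspace of dimension $d$ exists.

(a) The first two cases follow from Proposition 4.1 and the sentence before it. In the third, we have $k',l'\le d/2$, so
$$2\max\{k',l'\}\le d\le k'l'-2\max\{k',l'\}.$$
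Theorem 4.4, transposed if necessary, gives a split balanced subspace of dimension $d$ in $\mathbb{R}^{k'\times l'}$. At most two applications of Lemma 4.2 give one in $\mathbb{R}^{k\times l}$.

(b) This is Theorem 5.3.

(c) If $d>2k$, then $d-k>d/2$, so $d-l=1$ and (b) applies. Suppose $d\le2k$. As $(d-l)^2\le(d-k)(d-l)<d$, we have $d-l<\sqrt d\le d/100$. A balanced subspace would then be split by Theorem 5.4. Lemma 4.2 would produce a $d$-dimensional subspace of $\mathbb{R}^{(d-k)\times(d-l)}$, a space of dimension less than $d$. ∎

**Corollary 6.2** (Width of the window). *Let $k\ge15$, $l\ge10^4$, and $d=l+s\le kl/2$. Let $w=\max\{l/k,w_0\}$, where $w_0$ is the positive root of $x(x+l-k-1)=l$. Then*
$$\mu(d)>\varphi(d)\ \text{ if }\ 0<s<\frac{k}{k+4}\,w,\qquad \mu(d)=\varphi(d)\ \text{ if }\ s\ge\frac{k}{k-3}\,w+15 .$$

*Proof.* In the first range, $s<l/(k+4)$ or $s<w_0$. These give the hypotheses of Theorem 6.1(b) and (c) respectively.

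In the second range, Theorem 4.4 covers $s\ge l$. Otherwise $l'=s\ge15$ and $k'\ge15$, and we check the last condition of Theorem 6.1(a). If $k'=k$, it amounts to $(k-3)s\ge l$ and $(k-1)s\ge l+2k$. Both follow from $s\ge l/(k-3)+15$. If $k'=l-k+s$, it amounts to $(s-2)(s+l-k-1)\ge l+2$, which follows from $s\ge w_0+15$. ∎

When $k=l$ we can be more precise.

**Corollary 6.3** (The case $n=2k$). *Let $k=l\ge10^4$ and $d=k+s\le k^2/2$ with $s\ge1$.*

- (a) *If $s(s-3)\ge k$ or $k\in\{s(s-1),s(s-2)\}$, then $\mu(d)=sd/(8k)$.*
- (b) *If $s(s-2)<k$ and $k\ne s(s-1)$, then $\mu(d)>sd/(8k)$.*

*For each $k$, at most one value of $s$ is covered by neither statement.*

*Proof.* Here $\varphi(d)=sd/(8k)$. If $s(s-3)\ge k$, use Theorem 6.1(a) for $s\le k$ and Theorem 4.4 for $s\ge k$.

The space $\mathbb{R}^{s\times s}$ and its subspace of matrices with zero diagonal are split and balanced, of dimensions $s^2$ and $s^2-s$. Applying Lemma 4.2 twice to each settles $k=s(s-1)$ and $k=s(s-2)$.

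For (b), note that $99s\le k$. Otherwise $s(s-2)<k<99s$ would give $s\le100$ and $k<9900$. By Theorem 5.4 and Lemma 4.2, a balanced subspace of dimension $d$ would therefore yield one in $\mathbb{R}^{s\times s}$. The orthogonal complement of the latter is balanced, so its dimension $s(s-1)-k$ is zero or at least $s$. Both possibilities are excluded by hypothesis.

Any remaining $s$ satisfies $s(s-3)<k<s(s-2)$, and these intervals are pairwise disjoint. ∎

Some lower bound on $l$ is needed in Theorem 6.1(c). Let $u_1,\dots,u_6\in\mathbb{R}^3$ be unit vectors along the six long diagonals of a regular icosahedron. This is a well-known tight frame with $\langle u_a,u_b\rangle^2=1/5$ for $a\ne b$ [16]. Its Naimark complement $(v_a)$ has $\langle v_a,v_b\rangle=-\langle u_a,u_b\rangle$ for $a\ne b$.

The matrices $u_av_a^\top$ thus form a regular simplex, a configuration for which we claim no novelty. Their span has projector $\frac56\sum_au_au_a^\top\otimes v_av_a^\top$, so it is balanced. So is its four-dimensional orthogonal complement. Hence $\mu(4)=\varphi(4)=1/6$ in $\operatorname{Gr}(3,6)$, although $(d-k)(d-l)=1$.

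We turn to several subspaces. The next result removes the restrictions to planes and to $r\le2\lfloor k/2\rfloor\lfloor l/2\rfloor$ from the upper delta invariant in [11, Theorem 5.5].

**Theorem 6.4** (Several subspaces). *Let $d_1,\dots,d_r\ge2$ with $d_1+\dots+d_r\le kl$. Then*
$$\mathsf{Sca}-\sum_j\varphi(d_j)-\frac{rn}{64}\le\overline\delta(d_1,\dots,d_r)\le\mathsf{Sca}-\sum_j\varphi(d_j).$$
*The upper bound is attained if every $d_j$ is at most $k$, and also if every $d_j$ is divisible by $l$.*

*Proof.* The upper bound is Corollary 3.2. When $l$ divides every $d_j$, it is attained by sums of the balanced subspaces in Proposition 4.1.

For the other claims we use a standard equitable coloring argument [17]. Number $\sum_jd_j$ tokens consecutively. Give the first $d_1$ color $1$, the next $d_2$ color $2$, and so on. Assign token $x$ to row $x\bmod k$. Cut each color class into groups of size $l$ and at most one smaller group.

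The tokens are the edges of a bipartite multigraph between rows and groups, of maximum degree at most $l$. By König's edge coloring theorem [15], they can be assigned to $l$ columns so that no two tokens in the same row or group share a column. The tokens now occupy distinct cells. For each color, the row counts $\rho_i$ differ by at most one, and so do the column counts $\gamma_p$.

Let $\mathbb{V}_j$ be the coordinate subspace of color $j$. By (2),
$$16\,\mathsf{Sca}(\mathbb{V}_j)=\Bigl(\sum_i\rho_i^2-d_j\Bigr)+\Bigl(\sum_p\gamma_p^2-d_j\Bigr).$$
This vanishes if $d_j\le k$. In general $\sum_i\rho_i^2\le d_j^2/k+k/4$ and $\sum_p\gamma_p^2\le d_j^2/l+l/4$, so $\mathsf{Sca}(\mathbb{V}_j)\le\varphi(d_j)+n/64$. ∎

Delta invariants were introduced to bound mean curvature. Consider an $N$-manifold and a tuple with $2\le d_j<N$ and $\sum_jd_j\le N$, and put $q=N+r-\sum_jd_j$. Chen's inequality [6], [7, Theorem 3.2] states that the mean curvature vector $\mathsf{H}$ of any isometric immersion into a Euclidean space satisfies
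$$\|\mathsf{H}\|^2\ge\frac{2q}{N^2(q-1)}\,\overline\delta(d_1,\dots,d_r).$$
The maximum of the right side over all tuples is denoted $\widehat\Delta_0$.

**Corollary 6.5** (Maximal normalized delta invariant). *For $2\le k\le l$, the Grassmannian has $\widehat\Delta_0=n/(8kl)$.*

*Proof.* Let $N=kl$. By adding lines, complete $\mathbb{V}_1,\dots,\mathbb{V}_r$ to an orthogonal decomposition into $q$ parts. By Corollary 3.2, a part $\mathbb{V}$ of dimension $x$ has $16\,\mathsf{Sca}(\mathbb{V})\ge nx^2/N-2x$. By Cauchy–Schwarz, these bounds add up to at least $nN/q-2N$. Hence $16\,\overline\delta\le nN(q-1)/q$, and so $\widehat\Delta_0\le n/(8N)$. By Theorem 6.4, equality holds for the tuple $(l,\dots,l)$ of length $k$. ∎

The involution model has $\|\mathsf{H}\|^2=n/(4kl)$ by [11, Corollary 4.6]. So no isometric immersion of an open subset of the Grassmannian into a Euclidean space can have, at any point, less than $1/\sqrt2$ times the mean curvature of this model.

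## 7. Conclusion

The curvature formula of [11] expresses the scalar curvature of a tangent subspace through the partial traces and the partial transpose of its projector. This gives a closed formula for $\overline\delta(d)$ in most dimensions when $k$ is large. The formula has a real exception just above $d=l$, where the subspaces needed to attain it do not exist.

### Future work

We have not determined $\mu(d)$ inside the window. There we know only that $\varphi(d)<\mu(d)\le\varphi(d)+n/64$. Attainment remains open between the two thresholds of Corollary 6.2, except where Theorem 6.1 or Corollary 6.3 decides it, and for most $d>l$ when $3\le k\le14$. The constants $15$, $100/99$, and $10^4$ have not been optimized. The icosahedral subspace of dimension four is not split, by Lemma 4.2, so $100/99$ cannot be replaced by $4/3$ in Theorem 5.4. We do not know whether every smaller ratio works.

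## References

[1] J. J. Benedetto and M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.*, 18:357–385, 2003.

[2] J.-P. Bourguignon and H. B. Lawson. Stability and isolation phenomena for Yang–Mills fields. *Comm. Math. Phys.*, 79:189–230, 1981.

[3] P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang, and Z. Zhou. Constructing tight fusion frames. *Appl. Comput. Harmon. Anal.*, 30:175–187, 2011.

[4] P. G. Casazza and L. M. Woodland. The fundamentals of Spectral Tetris frame constructions. arXiv:1404.2335.

[5] B.-Y. Chen. Some pinching and classification theorems for minimal submanifolds. *Arch. Math.*, 60:568–578, 1993.

[6] B.-Y. Chen. Some new obstructions to minimal and Lagrangian isometric immersions. *Japan. J. Math.*, 26:105–127, 2000.

[7] B.-Y. Chen. A tour through $\delta$-invariants: From Nash's embedding theorem to ideal immersions, best ways of living and beyond. arXiv:1307.1030.

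[8] B.-Y. Chen. $\delta$-invariants, inequalities of submanifolds and their applications. arXiv:1307.1877.

[9] L. Chen and D. Ž. Đoković. Properties and construction of extreme bipartite states having positive partial transpose. arXiv:1203.1364.

[10] P. Horodecki, M. Lewenstein, G. Vidal, and I. Cirac. Operational criterion and constructive checks for the separability of low-rank density matrices. *Phys. Rev. A*, 62:032310, 2000.

[11] Z. Lai, L.-H. Lim, and K. Ye. Simple matrix expressions for the curvatures of Grassmannian. arXiv:2406.11821.

[12] J. D. Moore. Submanifolds of constant positive curvature I. *Duke Math. J.*, 44:449–484, 1977.

[13] G. Singh and Arvind. Positive-partial-transpose structure of completely entangled subspaces and their complements. arXiv:2611.30097.

[14] P. Ø. Sollid, J. M. Leinaas, and J. Myrheim. Unextendible product bases and extremal density matrices with positive partial transpose. arXiv:1104.1318.

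[15] D. König. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Math. Ann.*, 77:453–465, 1916.

[16] S. F. D. Waldron. *An Introduction to Finite Tight Frames*. Birkhäuser, 2018.

[17] D. de Werra. Equitable colorations of graphs. *Rev. Française Informat. Recherche Opérationnelle*, 5:3–8, 1971.
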